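# A Necessary and Sufficient Condition for Shannon's Two-Way Channel Bounds to Coincide and Tightness Results for Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several symmetry properties are known to make Shannon's inner and outer bounds for a discrete-memoryless two-way channel (DM-TWC) coincide. In this paper, converses to these results are derived. For arbitrary finite alphabets, the bounds coincide if and only if, at all but finitely many slopes, the best independent inputs are *balanced* and nothing is gained from the input pairs that they leave unused. Balance rests on an algebraic dimension identity, and finitely many types of identity suffice for given alphabets. The proof uses the Ax–Schanuel theorem. For channels with binary inputs, arbitrary finite outputs, and positive capacity in both directions, the condition is solved explicitly: the outer bound is the capacity region if and only if the channel has one of two known symmetry properties. If such a channel also has shared noise, as all common-output and all deterministic channels do, then adaptation is useless if and only if the channel is symmetric or its transition matrix splits into rank-one blocks. Examples show that symmetry is no longer necessary for larger input alphabets.

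## I. Introduction

Shannon [1] bounded the capacity region $\mathcal C$ of a two-way channel by an inner region $\mathcal C_{\rm I}$, obtained from independent inputs, and an outer region $\mathcal C_{\rm O}$, obtained from arbitrarily correlated inputs. Adaptive coding can exceed the inner bound [2]–[4], and the outer bound can be improved [5], [6]. The capacity region is still unknown for the binary multiplying channel; see [7] for the current bounds.

Most known capacity regions were found by proving that $\mathcal C_{\rm I}=\mathcal C_{\rm O}$. Shannon did so under a permutation symmetry, which was generalized in [8] and [9]. Weng, Alajaji, and Linder [10] then gave quick tests that rule out the symmetry properties of [9], and they approximated the capacity region of channels that nearly have them. All of these properties are sufficient conditions. A channel that fails the tests of [10] might therefore still be solvable through some other symmetry. This raises two questions: what structure does a channel need for the two bounds to coincide, and when is either bound tight?

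We answer the first question for all finite alphabets (Theorem 1). At a given slope, the Karush–Kuhn–Tucker conditions for the bounds to touch form an overdetermined transcendental system. We show that it can have solutions at infinitely many slopes only for an algebraic reason, and that for given alphabets the possible reasons fall into finitely many types. The list of types is obtained nonconstructively.

For binary inputs and positive capacity in both directions, we make the answer explicit and operational. The equalities $\mathcal C=\mathcal C_{\rm O}$ and $\mathcal C_{\rm I}=\mathcal C_{\rm O}$ are equivalent, and they hold exactly when the channel satisfies the conditions of Theorem 1 or Theorem 3 of [9] (Theorem 2). Thus the search for sufficient conditions is complete for binary inputs. For channels with shared noise we also decide when the inner bound is tight. We do so at every slope that has optimal inputs of full support (Theorem 3), and for the entire region when the inputs are binary (Theorem 4). To our knowledge, no such converses were known.

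The main tool is Ax's theorem [11], which we make uniform by the compactness argument used in [12], [13]. The operational results also use the outer bound of Zhang, Berger, and Schalkwijk [5], Schalkwijk's bootstrapping [3], and the completeness theorem of secure two-party computation [15]–[18].

Section II collects definitions and cited results. Section III treats arbitrary alphabets, Section IV the outer bound for binary inputs, and Section V the inner bound under shared noise. Section VI concludes.

## II. Preliminaries

A DM-TWC is a transition probability $P_{Y_1,Y_2|X_1,X_2}$ on finite alphabets. The messages $M_1,M_2$ are independent and uniform. Terminal $j$ sends $X_{j,i}$, a function of $(M_j,Y_j^{i-1})$, and decodes the other message from $(M_j,Y_j^n)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. Logarithms are natural.

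For $a\in\mathcal X_1$ and $b\in\mathcal X_2$, the state-dependent one-way channels are
$$W_b(y|a)=P_{Y_2|X_1,X_2}(y|a,b),\qquad V_a(y|b)=P_{Y_1|X_1,X_2}(y|a,b).$$
We write $\mathcal I(p,W)$ for the mutual information across $W$ with input distribution $p$. Let $I_1^*=\max_{b,p}\mathcal I(p,W_b)$ and $I_2^*=\max_{a,q}\mathcal I(q,V_a)$.

### A. Capacity Inner and Outer Bounds

For a slope $t>0$ and a joint input distribution $P$, let
$$F_t(P)=t\,I(X_1;Y_2|X_2)+I(X_2;Y_1|X_1).$$
This function is concave in $P$. The regions $\mathcal C_{\rm I}\subseteq\mathcal C\subseteq\mathcal C_{\rm O}$ are determined by the continuous functions
$$h_{\rm I}(t)=\max_{p,q}F_t(p\times q),\qquad h(t)=\max_{(R_1,R_2)\in\mathcal C}(tR_1+R_2),\qquad h_{\rm O}(t)=\max_PF_t(P).$$
A pair $(p,q)$ attaining $h_{\rm I}(t)$ is called *$t$-optimal*.

Shannon [1] also showed that, for any adaptive encoders of length $n$ driven by independent finite random variables $\Omega_1,\Omega_2$,
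$$\tfrac1n\big(I(\Omega_1;Y_2^n|\Omega_2),\ I(\Omega_2;Y_1^n|\Omega_1)\big)\in\mathcal C.\tag{1}$$

### B. Channel Symmetry Properties

Consider the following conditions. The first two are labeled as in [10].

- **(a)** Some $p^*$ maximizes $\mathcal I(\cdot,W_b)$ for every $b$. It need not be the only maximizer.
- **(b1)** For every $q$, the value $\mathcal I(q,V_a)$ is the same for all $a$.
- **(c)** There are $p^*,q^*$ with $\mathcal I(p^*,W_b)=I_1^*$ for all $b$ and $\mathcal I(q^*,V_a)=I_2^*$ for all $a$.

**Definition 1.** A DM-TWC is *symmetric* if it satisfies (c), or if it satisfies (a) and (b1), possibly after the terminals are exchanged.

**Proposition 1** ([9, Theorems 1 and 3]). *A symmetric DM-TWC has $\mathcal C_{\rm I}=\mathcal C_{\rm O}$.*

### C. Two Cited Results

**Proposition 2** (Ax [11, Theorem 3]). *Let $K$ be a differential field of characteristic zero with field of constants $k$, and let $d\ge1$. Suppose that $u_1,\dots,u_d\in K$ are linearly independent over $\mathbb Q$ modulo $k$, and that nonzero $v_1,\dots,v_d\in K$ satisfy $v_i'=v_iu_i'$. Then $\operatorname{trdeg}_k k(u_1,\dots,u_d,v_1,\dots,v_d)\ge d+1$.*

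A finite joint distribution is *trivial* if it has the form
$$\phi_1(s_1)\,\phi_2(s_2)\,\mathbb 1\{\kappa_1(s_1)=\kappa_2(s_2)\}\tag{2}$$
for some functions $\kappa_1,\kappa_2$ and some $\phi_1,\phi_2\ge0$.

**Proposition 3** ([15]–[17]; in this form, [18, Corollary 1 and Lemma 1]). *Suppose that two parties have private randomness, noiseless communication, and independent samples of a nontrivial finite source pair. For every finite distribution $P_{X_1,X_2}$ and every $\epsilon>0$, there is a protocol of fixed finite length with the following property. Each party computes $\hat X_j$ from its final view $\Phi_j$, the law of $(\hat X_1,\hat X_2)$ is within $\epsilon$ of $P_{X_1,X_2}$ in total variation, and*
$$I(\Phi_1;\hat X_2|\hat X_1)+I(\Phi_2;\hat X_1|\hat X_2)\le\epsilon .$$

## III. Coincidence of the Bounds for Arbitrary Alphabets

### A. Optimality Conditions

Let $p$ and $q$ have supports $S_1$ and $S_2$. All matrices below are indexed by $S_1\times S_2$, and $\mathbf 1$ is the all-one matrix. Define the *divergence matrices*
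$$A_{ab}=D\big(W_b(\cdot|a)\,\|\,pW_b\big),\qquad B_{ab}=D\big(V_a(\cdot|b)\,\|\,qV_a\big).$$

Let $E_1$ be the set of pairs $(b,y)$ with $b\in S_2$ and $W_b(y|a)>0$ for some $a\in S_1$. Define the vector of output probabilities $r=r(p)\in\mathbb R^{E_1}$ and a linear map $N_1$ from $\mathbb R^{E_1}$ to matrices by
$$r(p)_{b,y}=\sum_{a}p_aW_b(y|a),\qquad (N_1\xi)_{ab}=\sum_yW_b(y|a)\,\xi_{b,y}.$$
Define $E_2$, $s=s(q)$, and $N_2$ in the same way from the channels $V_a$. With logarithms taken coordinatewise,
$$A=A^0-N_1\ln r,\qquad B=B^0-N_2\ln s,\tag{3}$$
where $A^0$ and $B^0$ do not depend on $(p,q)$.

As $p$ ranges over the distributions with support $S_1$, the vector $r(p)$ ranges over a relatively open convex set $\mathcal R_1$. In logarithmic coordinates, its tangent space at $r$ is
$$T_1=\Big\{r(\dot p)/r:\ \dot p\in\mathbb R^{S_1},\ \textstyle\sum_a\dot p_a=0\Big\}.$$
Define $\mathcal R_2$ and $T_2$ likewise.

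We say that $(p,q)$ *gains nothing from unused pairs* at slope $t$ if
$$F_t\big((1-\epsilon)(p\times q)+\epsilon Q\big)\le F_t(p\times q)$$
for all $\epsilon\in[0,1]$ and all distributions $Q$ supported outside $S_1\times S_2$. This condition is vacuous when $p$ and $q$ have full support.

**Lemma 1.** *Let $G=tA+B$. If $(p,q)$ is $t$-optimal, then $Gq$ and $p^{\mathsf T}G$ are constant vectors. Moreover, $p\times q$ attains $h_{\rm O}(t)$ if and only if $G\in\mathbb R\mathbf 1$ and $(p,q)$ gains nothing from unused pairs.*

*Proof.* On the distributions with support $S_1\times S_2$, the function $F_t$ is smooth, and its gradient at $P=p\times q$ is $G$ modulo $\mathbf 1$. This gives the first claim and the "only if" part of the second.

For the "if" part, write an arbitrary distribution as $Q=(1-\gamma)Q_{\rm in}+\gamma Q_{\rm out}$, with the two components supported inside and outside $S_1\times S_2$. For small $\epsilon>0$, the vector $P^-=P-\epsilon(1-\gamma)(Q_{\rm in}-P)$ is a distribution, and $F_t(P^-)=F_t(P)+o(\epsilon)$. The midpoint of $P^-$ and $P+\epsilon(Q-P)$ is $P+\frac{\epsilon\gamma}2(Q_{\rm out}-P)$, where $F_t$ is at most $F_t(P)$. By concavity, $F_t(P+\epsilon(Q-P))\le F_t(P)+o(\epsilon)$, and hence $F_t(Q)\le F_t(P)$. ∎

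**Lemma 2.** *Let $G=N_1\xi+N_2\zeta+c\mathbf 1$ with $\xi\in T_1$ and $\zeta\in T_2$. If $Gq$ and $p^{\mathsf T}G$ are constant vectors, then $\xi=0$ and $\zeta=0$. In particular, the map $(\xi,\zeta,c)\mapsto G$ is injective on $T_1\times T_2\times\mathbb R$.*

*Proof.* Write $\xi=r(\dot p)/r$. The $b$th entry of $p^{\mathsf T}(N_1\xi)$ is $\sum_y r(\dot p)_{b,y}=0$. Similarly, $(N_2\zeta)q=0$. Since $\dot p$ sums to zero,
$$0=\dot p^{\mathsf T}Gq=\dot p^{\mathsf T}(N_1\xi)q=\sum_{(b,y)\in E_1}q_b\,r_{b,y}\,\xi_{b,y}^2 .$$
Thus $\xi=0$, and $\zeta=0$ follows in the same way. ∎

### B. Balanced Inputs

A *type* is a pair of subspaces $\Lambda_j\subseteq\mathbb R^{E_j}$, $j=1,2$, each spanned by rational vectors. Given a type, let
$$\mathcal Z_1=\{\tilde r\in\mathcal R_1:\ \ln\tilde r-\ln r\in\Lambda_1\},\qquad \mathcal M=N_1\Lambda_1+N_2\Lambda_2+\mathbb R\mathbf 1,$$
and define $\mathcal Z_2\subseteq\mathcal R_2$ likewise. The set $\mathcal Z_1$ is obtained by fixing the monomials $\prod_e\tilde r_e^{\,n_e}$ for the integer vectors $n\perp\Lambda_1$, so it is semialgebraic.

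Let $d_1$ and $d_2$ be the local dimensions of $\mathcal Z_1$ at $r$ and of $\mathcal Z_2$ at $s$. Lemma 2 and the implicit function theorem give
$$\dim\mathcal M\ \ge\ 1+\dim(\Lambda_1\cap T_1)+\dim(\Lambda_2\cap T_2)\ \ge\ 1+d_1+d_2.\tag{4}$$

**Definition 2.** The pair $(p,q)$ is *balanced* with type $(\Lambda_1,\Lambda_2)$ if
$$\dim\mathcal M=1+d_1+d_2\qquad\text{and}\qquad A,B\in\mathcal M.$$

The definition involves neither a slope nor an optimization, and it depends on $(p,q)$ only through the supports and $(r,s)$. By (3), it implies that the divergence matrices of all points of $\mathcal Z_1$ and $\mathcal Z_2$ lie in one linear space, whose dimension is the least that (4) permits.

The next lemma is the key step.

**Lemma 3.** *There is a finite list of types, depending only on $S_1,S_2,E_1,E_2$, with the following property. Let $t\mapsto(r(t),s(t))\in\mathcal R_1\times\mathcal R_2$ be real-analytic on an open interval, and suppose that $tA+B\in\mathbb R\mathbf 1$ throughout. Then, for all $t$ outside a discrete set, $(r(t),s(t))$ is balanced with a type from the list.*

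*Proof.* In this proof, matrices are taken modulo $\mathbf 1$. Let $m=|E_1|+|E_2|$ and $L_\tau(\xi,\zeta)=\tau N_1\xi+N_2\zeta$. Let $H$ be the affine space of all $(r(p),s(q))$ with $\sum_a p_a=\sum_b q_b=1$, without sign constraints. The functions $v=(r,s)$ and $u=\ln v$ satisfy
$$t'=1,\qquad v\in H,\qquad v_e\ne0,\qquad v_e'=v_eu_e',\qquad L_tu=tA^0+B^0 .\tag{5}$$
This system makes sense in every differential field $K$ of characteristic zero, with the channel entries and the entries of $A^0,B^0$ replaced by arbitrary elements of the field of constants $k$.

For a rational subspace $\Lambda$ of $m$-space, let $\mathcal V_\Lambda$ be the variety, over the algebraic closure, of all $w\in H$ with nonzero coordinates such that $w^n=v^n$ for every integer vector $n\perp\Lambda$. Here $w^n=\prod_ew_e^{n_e}$.

*Step 1: every solution of (5) admits a $\Lambda$ such that*
$$u'\in\Lambda\otimes K\qquad\text{and}\qquad\dim_v\mathcal V_\Lambda\ \ge\ \rho:=\operatorname{rank}\big(L_t|_{\Lambda\otimes K}\big).\tag{6}$$

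Let $\Lambda$ be the orthogonal complement of $\{n\in\mathbb Q^m:n\cdot u'=0\}$, and let $d=\dim\Lambda$. The first part of (6) holds by construction, and the second is trivial if $d=0$.

If $d\geq1$, then $d$ of the coordinates of $u$ are linearly independent over $\mathbb Q$ modulo $k$. Proposition 2 gives
$$\operatorname{trdeg}_kk(u,v)\ge d+1 .$$
On the other hand, $u$ lies in a translate of $\Lambda\otimes K$ by a constant vector. The last equation of (5) imposes on its $d$ free coordinates a linear system of rank $\rho$ over $k(t)$. Hence
$$\operatorname{trdeg}_kk(t,u)\le1+d-\rho .$$
It follows that $\operatorname{trdeg}_kk(v)\ge\rho$.

For integer $n\perp\Lambda$ we have $(v^n)'=(n\cdot u')v^n=0$, so $\mathcal V_\Lambda$ is defined over $k$. It therefore contains the Zariski closure of $v$ over $k$ in the torus. Every component of this closure has dimension $\operatorname{trdeg}_kk(v)\ge\rho$, which proves (6).

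*Step 2: finitely many $\Lambda$ suffice.* Ranks and local dimensions are constructible functions in algebraic families. For fixed $\Lambda$, statement (6) is thus a Boolean combination of polynomial equations over $\mathbb Q$ in $t$, $u'$, $v$, and the constants.

By Step 1, the axioms of differential fields of characteristic zero, the system (5), and the negations of (6) for all $\Lambda$ have no common model. By the compactness theorem of first-order logic, finitely many of these negations are already inconsistent with the rest. Hence $\Lambda$ can always be chosen from a fixed finite set. Our list consists of the pairs $(\Lambda_1,\Lambda_2)$ of coordinate projections of its members.

*Step 3: balance.* Let $K$ be the fraction field of the real-analytic functions on the interval, so that $k=\mathbb R$. Choose $\Lambda$ from the finite set such that (6) holds. Since $t$ is transcendental over $\mathbb R$, we have $\operatorname{rank}(L_\tau|_\Lambda)\le\rho$ for every real $\tau$.

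A nonzero analytic function has a discrete set of zeros. Therefore, at every $t$ outside a discrete set, $u'(t)\in\Lambda$ and the complex variety $\mathcal V_\Lambda$ has dimension at least $\rho$ at $v(t)$. Fix such a $t$, and let $\Theta=\Lambda\cap(T_1\times T_2)$. In logarithmic coordinates, $\Theta$ is the kernel of the Jacobian of the equations defining $\mathcal V_\Lambda$. By Lemma 2, $L_\tau$ is injective on $\Theta$ for $\tau\ne0$. Consequently,
$$\rho\le\dim_{v(t)}\mathcal V_\Lambda\le\dim\Theta\le\operatorname{rank}(L_\tau|_\Lambda)\le\rho\qquad(\tau\neq0).\tag{7}$$

Equality holds throughout (7), which has two consequences. First, $v(t)$ is a nonsingular point of $\mathcal V_\Lambda$. The defining equations are real, so the nearby real points form a manifold with tangent space $\Theta$. This manifold projects into $\mathcal Z_1$ and $\mathcal Z_2$. Hence $d_j\ge\dim\Theta_j$, where $\Theta_j$ is the projection of $\Theta$ to $\mathbb R^{E_j}$.

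Second, $L_\tau\Lambda=L_\tau\Theta$ for $\tau\ne0$. Modulo $\mathbf 1$, this gives
$$\mathcal M=L_1\Lambda+L_{-1}\Lambda=L_1\Theta+L_{-1}\Theta=N_1\Theta_1+N_2\Theta_2 .$$
Restoring $\mathbf 1$, we get $\dim\mathcal M\le1+d_1+d_2$, and (4) gives equality.

Finally, differentiating the last equation of (5) yields $A=L_tu'\in\mathcal M$. Then $B=-tA\in\mathcal M$ as well. ∎

**Theorem 1.** *For any finite alphabets there is a finite list $\mathcal L$ of types such that the following holds for every DM-TWC on these alphabets. For all but finitely many $t>0$ and every $t$-optimal pair $(p,q)$, we have $h_{\rm I}(t)=h_{\rm O}(t)$ if and only if*

1. *$(p,q)$ is balanced with a type in $\mathcal L$, and*
2. *$(p,q)$ gains nothing from unused pairs at slope $t$.*

*The "if" part holds for every $t$ and every type. In particular, $\mathcal C_{\rm I}=\mathcal C_{\rm O}$ if and only if all but finitely many $t$ have a $t$-optimal pair satisfying 1) and 2).*

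*Proof.* Suppose that a $t$-optimal pair is balanced. Equality in (4) gives $\mathcal M\subseteq N_1T_1+N_2T_2+\mathbb R\mathbf 1$. The matrix $G=tA+B$ lies in $\mathcal M$, and $Gq$ and $p^{\mathsf T}G$ are constant by Lemma 1. Lemma 2 then gives $G\in\mathbb R\mathbf 1$. Together with 2) and Lemma 1, this proves the "if" part.

Let $\mathcal L$ be the union of the lists of Lemma 3 over the finitely many choices of $S_1,S_2,E_1,E_2$. If $h_{\rm I}(t)=h_{\rm O}(t)$, then by Lemma 1 every $t$-optimal pair satisfies 2) and gives a point of
$$\Sigma=\{(t,r,s)\in(0,\infty)\times\mathcal R_1\times\mathcal R_2:\ tA+B\in\mathbb R\mathbf 1\}.$$
By Lemma 2, the differential of $tA+B$ modulo $\mathbf 1$ with respect to $(r,s)$ is injective. Apply the analytic implicit function theorem to a maximal set of equations whose differentials in $(r,s)$ are independent. It shows that, near each of its points, $\Sigma$ lies on an analytic curve parametrized by $t$. On this curve the remaining equations hold either identically or only at isolated points.

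Thus $\Sigma$ is a countable union of points and analytic arcs. By Lemma 3, the "only if" part fails for at most countably many $t$. Since $\mathcal L$ is finite, the set of such $t$ is definable in the real exponential field. That structure is o-minimal [14], so a countable definable set is finite. The last assertion follows from the continuity of $h_{\rm I}$ and $h_{\rm O}$. ∎

### C. Balanced Channels Without Symmetry

**Example 1.** Let $X_1\in\{0,1\}$, $X_2\in\{0,\pm1\}$, and $Y_1=Y_2=(|X_2|,X_1X_2)$. Condition (c) fails, and (b1) fails in both directions.

Take $q_{+1}=q_{-1}$. Both divergence matrices are then constant on each of the three sets $\{b=0\}$, $\{a=0,b\ne0\}$, and $\{a=1,b\ne0\}$. Such pairs of full support are balanced with $3=1+1+1$. The matrix $tA+B$ is constant when $(p_1/p_0)^t=2$ and $q_0/(1-q_0)=p_0^t$. These equations can be solved for every $t$, so $\mathcal C_{\rm I}=\mathcal C_{\rm O}$.

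**Example 2.** Let $n\ge3$. Terminal 1 sends an $n\times n$ permutation matrix and a bit. Terminal 2 sends one of the $2n$ rows and columns, called a line, and a bit. Both terminals observe the unique cell $z$ of the line at which the matrix has a one. Each also receives the other's bit through a binary symmetric channel that depends on $z$. Let $c_z$ and $\tilde c_z$ be the capacities of these channels toward terminals 2 and 1, respectively.

Use independent uniform bits. Let $p_z$ and $q_z$ be the probabilities that the permutation and the line, respectively, contain $z$. Then $A=c_z-\ln p_z$ and $B=\tilde c_z-\ln q_z$ are functions of $z$. The matrices $(p_z)$ are doubly stochastic, and $q_{ij}$ is a row weight plus a column weight. These families have dimensions $(n-1)^2$ and $2n-2$, so balance is the identity
$$n^2=1+(n-1)^2+(2n-2).$$

To find the optimal inputs, maximize $\sum_ze^{tc_z+\tilde c_z}\varphi(p_z)$ over doubly stochastic matrices, where $\varphi'(x)=x^{-t}$. The maximizer has positive entries, so it is a mixture of all permutations with positive weights. It satisfies
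$$e^{tc_{ij}+\tilde c_{ij}}\,p_{ij}^{-t}=\mu_i+\nu_j$$
for some Lagrange multipliers. Since every $\mu_i+\nu_j$ is positive, the multipliers can be shifted to be positive. Choosing the lines with probabilities proportional to $(\mu,\nu)$ makes $tA+B$ constant. By Lemma 1, $\mathcal C_{\rm I}=\mathcal C_{\rm O}$ for all crossover probabilities. This construction is akin to entropy splitting for antiblocking pairs [19].

Now suppose that $c_z$ and $\tilde c_z$ are each constant except at the cell $(1,1)$, where both take a different value. An optimal input for a fixed line has $p_z\propto e^{c_z}$ along that line, so row 1 and column 2 require different values of $p_{12}$. Likewise, the identity and the transposition $(1\,3)$ require different values of $q_{22}$. Thus (a) fails in both directions, although each of Theorems 1–4 of [9] requires it in at least one.

**Remark 1.** For unbounded alphabets, deciding whether $\mathcal C_{\rm I}=\mathcal C_{\rm O}$ is NP-hard. Following the idea of [20], we build a channel from a game. Given a graph on $k\ge2$ vertices, let each input be a vertex together with one of three colors. Call two inputs compatible unless they give different colors to the same vertex or the same color to adjacent vertices. For compatible inputs, each terminal receives the other's vertex. Otherwise it receives a uniformly random vertex.

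Independent uniform vertices with a uniformly chosen compatible pair of colors show that $\mathcal C_{\rm O}=[0,\ln k]^2$. Independent inputs can attain the corner only if they use every vertex and are always compatible. Hence the corner lies in $\mathcal C_{\rm I}$ exactly when the graph is 3-colorable.

## IV. Tightness of the Outer Bound for Binary Inputs

In this section $\mathcal X_1=\mathcal X_2=\{0,1\}$ and $I_1^*,I_2^*>0$. (If either number is zero, the three regions are the same segment.) We identify $p$ and $q$ with the probabilities of the letter 1, and write $f_b(p)=\mathcal I(p,W_b)$ and $g_a(q)=\mathcal I(q,V_a)$. For $p,q\in(0,1)$,
$$A_{ab}(p)=f_b(p)+(a-p)f_b'(p),\qquad B_{ab}(q)=g_a(q)+(b-q)g_a'(q),\tag{8}$$
and
$$f_b''(p)=-\sum_y\frac{\big(W_b(y|1)-W_b(y|0)\big)^2}{(1-p)W_b(y|0)+pW_b(y|1)} .\tag{9}$$
A one-way channel is *useful* if its two rows differ. For a useful channel (9) is negative everywhere; otherwise $f_b=0$.

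We first show that simultaneous transmission always beats time division. Let
$$\mathcal U=\{t>0:\ h_{\rm I}(t)>\max(tI_1^*,I_2^*)\}.$$

**Lemma 4.** *The set $\mathcal U$ is open and nonempty. For $t\in\mathcal U$, every $t$-optimal pair has full support.*

*Proof.* Openness follows from continuity. If one input is constant, then $F_t\le\max(tI_1^*,I_2^*)$, which proves the second claim.

To show that $\mathcal U$ is nonempty, we compare with the limiting Z-channel, as in [21], [22]. Let $f$ be the mutual information function of a useful channel, and let $\psi(p)=-p\ln p$. Some output has $W(y|0)>W(y|1)$, so (9) shows that $-pf''(p)$ is strictly increasing.

Fix $p_0\in(0,1)$ and let $\Delta=f-\frac{f(p_0)}{\psi(p_0)}\psi$. Since $\psi''=-1/p$, the function $\Delta$ is strictly convex up to some point and strictly concave after it. It vanishes at $0$, $p_0$, and $1$, so it is positive on $(p_0,1)$. Thus $f/\psi$ is strictly increasing. Exchanging the input letters shows that $f(p)/\psi(1-p)$ is decreasing. Hence the maximizer $p^*$ of $f$ is at most $1-1/e$.

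Let $\theta=e^{-1/2}$. If $p^*<\theta$, then
$$f(\theta)>f(p^*)\,\psi(\theta)/\psi(p^*)\ge\tfrac{\sqrt e}2f(p^*).$$
If $p^*\ge\theta$, concavity gives $f(\theta)\ge\frac{\theta}{1-1/e}f(p^*)>\frac{\sqrt e}2f(p^*)$. In both cases $\theta f(\theta)>\frac12\max f$.

Label the letters so that $W_1$ has capacity $I_1^*$ and $V_1$ has capacity $I_2^*$. Then $p=q=\theta$ gives rates above $I_1^*/2$ and $I_2^*/2$. Therefore $I_2^*/I_1^*\in\mathcal U$. ∎

**Lemma 5.** *If some pair of full support is balanced, then the channel is symmetric.*

*Proof.* Let $(p^*,q^*)$ be the pair. The sets $\mathcal R_j$ are open segments, so $d_j\in\{0,1\}$. If $d_1=1$, then $A(p)\in\mathcal M$ on an interval, and by analyticity for all $p\in(0,1)$. The same holds for $d_2$ and $B$.

*Case $d_1=d_2=0$.* Here $\mathcal M=\mathbb R\mathbf 1$. By (8), $f_b'(p^*)=0$ and $f_b(p^*)$ does not depend on $b$. The same is true of the functions $g_a$ at $q^*$, so (c) holds.

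*Case $d_1=0$, $d_2=1$.* Let $\mathcal M$ be spanned by $\mathbf 1$ and $G$. The derivative $B'(q)$ lies in $\mathcal M$ and has entries $(b-q)g_a''(q)$. It is nonzero, and each of its rows has mean zero under $(1-q,q)$. Hence its $G$-component is nonzero, and the two rows of $G$ have the same mean under $(1-q,q)$.

As $q$ is arbitrary, the rows of $G$ are equal, and so are the rows of every matrix in $\mathcal M$. Applied to $B(q)$, this gives $g_0=g_1$, which is (b1). Applied to $A(p^*)$, it gives $f_0'(p^*)=f_1'(p^*)=0$, which is (a). The case $d_1=1$, $d_2=0$ follows by exchanging the terminals.

*Case $d_1=d_2=1$.* Since $\dim\mathcal M=3$, some nonzero matrix $\Gamma$ is orthogonal to $\mathbf 1$, to every $A(p)$, and to every $B(q)$. Its column sums are $\sigma$ and $-\sigma$ for some $\sigma$.

If $\sigma=0$, then (8) gives $\Gamma_{10}f_0'+\Gamma_{11}f_1'=0$, and therefore
$$\Gamma_{10}f_0+\Gamma_{11}f_1=0,\qquad(\Gamma_{10},\Gamma_{11})\ne(0,0).\tag{10}$$

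If $\sigma\ne0$, scale $\Gamma$ so that its columns are $(1-k_0,k_0)$ and $-(1-k_1,k_1)$. Then (8) gives
$$f_0(p)+(k_0-p)f_0'(p)=f_1(p)+(k_1-p)f_1'(p).\tag{11}$$
Since each $f_b$ vanishes at $0$ and $1$, integrating (11) by parts gives $\int_0^1f_0=\int_0^1f_1$. Differentiating (11) gives $(k_0-p)f_0''=(k_1-p)f_1''$.

Suppose that $k_0\ne k_1$. Then $f_0''(p)=f_1''(p)$ at any point would force both to vanish there, contradicting $I_1^*>0$. So $f_0-f_1$ is strictly convex or strictly concave. As it vanishes at both endpoints, its integral is nonzero, a contradiction. Hence $k_0=k_1$, which gives $f_0''=f_1''$ and $f_0=f_1$.

For either value of $\sigma$, the nonnegative functions $f_0,f_1$ are linearly dependent, so they have a common maximizer. The same argument applied to the rows of $\Gamma$ shows that $g_0,g_1$ have a common maximizer, and that $g_0=g_1$ if the row sums are nonzero. If all row and column sums vanish, then $\Gamma_{10}=-\Gamma_{11}$, and (10) gives $f_0=f_1$. Thus (a) holds in both directions and (b1) in at least one. ∎

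The next lemma passes from the bounds to the capacity region. It uses the bound of [5], written in terms of conditional input probabilities as in [7]. We include the short derivation for channels with two outputs.

**Lemma 6.** *For every $t>0$, if $h(t)=h_{\rm O}(t)$, then $h_{\rm I}(t)=h_{\rm O}(t)$.*

*Proof.* For a given code, let $Z_{j,i}=(X_j^{i-1},Y_j^{i-1})$. The joint law of $(M_1,Z_{1,i},Z_{2,i},M_2)$ is a product of functions of $(m_1,z_1)$, $(z_1,z_2)$, and $(z_2,m_2)$. Hence
$$(M_1,X_{1,i})-Z_{1,i}-Z_{2,i}-(M_2,X_{2,i})$$
is a Markov chain. In particular, $I(M_1;Y_{1,i}|X_{1,i},Z_{1,i})=0$, and so
$$I(M_1;Y_2^n|M_2)\le I(M_1;Z_{1,n+1})\le\sum_iH(X_{1,i}|Z_{1,i}).$$
We also have
$$I(M_1;Y_2^n|M_2)\le\sum_i\big[H(Y_{2,i}|X_{2,i},Z_{2,i})-H(Y_{2,i}|X_{1,i},X_{2,i})\big].$$

Choose $i$ uniformly and put $U_j=\Pr\{X_{j,i}=1|Z_{j,i}\}$. Given $(U_1,U_2)$, the inputs are independent bits with means $U_1$ and $U_2$. Take reliable codes whose rates approach $(R_1,R_2)\in\mathcal C$, and pass to a weak limit of the laws of $(U_1,U_2)$ on $[0,1]^2$. Fano's inequality and the lower semicontinuity of relative entropy give
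$$R_1\le H(X_1|U_1),\qquad R_1\le I(X_1;Y_2|X_2)-I(U_2;Y_2|X_2),\tag{12}$$
together with the same inequalities with the terminals exchanged.

Now suppose that $tR_1+R_2=h_{\rm O}(t)$. If $R_1R_2=0$, the pair lies in $\mathcal C_{\rm I}$ and we are done. Otherwise (12) has three consequences:

- the law $P$ of $(X_1,X_2)$ maximizes $F_t$;
- $I(U_2;Y_2|X_2)=I(U_1;Y_1|X_1)=0$;
- each event $\{0<U_j<1\}$ has positive probability.

If $W_b$ is useful, its output law determines its input law. Since $X_1$ and $X_2$ are independent given $U_2$, it follows that
$$\mathbb E[U_1|U_2]=\Pr\{X_1=1|X_2=b\}\quad\text{almost surely on }\{0<U_2<1\}.\tag{13}$$
If $W_0$ and $W_1$ are both useful, (13) shows that $P$ is a product distribution, and we are done. The same holds if $V_0$ and $V_1$ are both useful.

In the remaining case, label the letters so that only $W_1$ and $V_1$ are useful. Then $F_t(P)$ is a homogeneous function of degree one of $P(0,1),P(1,0),P(1,1)$ alone. Its maximum is positive, so the maximizer has $P(0,0)=0$. Therefore $U_1=1$ almost surely on $\{U_2<1\}$. By (13), $\Pr\{X_1=1|X_2=1\}=1$, and hence $R_1=0$. This contradiction completes the proof. ∎

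**Theorem 2.** *For a DM-TWC with binary inputs, arbitrary finite outputs, and $I_1^*,I_2^*>0$, the following are equivalent:*

1. *$\mathcal C=\mathcal C_{\rm O}$;*
2. *$\mathcal C_{\rm I}=\mathcal C_{\rm O}$;*
3. *the channel is symmetric.*

*If the channel is not symmetric, then $h(t)<h_{\rm O}(t)$ for all but finitely many $t\in\mathcal U$.*

*Proof.* Proposition 1 gives 3) ⇒ 2), and 2) ⇒ 1) is immediate. Suppose that the channel is not symmetric. By Lemmas 4 and 5, no $t$-optimal pair with $t\in\mathcal U$ is balanced. Theorem 1 then gives $h_{\rm I}(t)<h_{\rm O}(t)$ for all but finitely many $t\in\mathcal U$. At these slopes, $h(t)<h_{\rm O}(t)$ by Lemma 6. Since $\mathcal U$ is infinite, 1) fails. ∎

Example 1 shows that the theorem fails as soon as one input is ternary.

**Remark 2.** For binary inputs, Theorem 2 completes the validation step of the procedure in [10]. Its condition (b2) never needs to be examined, because it yields no further channels. Conditions (a) and (c) only involve the maximizers and maxima of four scalar concave functions.

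Condition (b1) can be read off the transition matrices. In the partial fraction expansion of (9), the poles determine the directions of the nonconstant columns, and the residues determine the total weight in each direction. Hence (b1) holds exactly when $V_0$ and $V_1$ agree up to a column permutation, after zero columns are deleted and proportional columns are merged.

## V. Tightness of the Inner Bound Under Shared Noise

The inner bound can be tight even when the outer bound is not [6]. We now determine when this happens within the following class.

**Definition 3.** A DM-TWC has *shared noise* if $Y_1$ is a function of $(X_1,X_2,Y_2)$ and $Y_2$ is a function of $(X_1,X_2,Y_1)$.

**Definition 4.** A DM-TWC is *separable* if $P_{Y_1,Y_2|X_1,X_2}(y_1,y_2|x_1,x_2)$ has the form (2) with $s_j=(x_j,y_j)$.

Equivalently, the matrix with rows $(x_1,y_1)$ and columns $(x_2,y_2)$ is a direct sum of rank-one blocks, after zero rows and columns are deleted and the others are permuted. These are the channels that are not complete for secure computation [17], [18]. The next lemma is essentially the argument of Hekstra and Willems [6] for common outputs; compare [18, Lemma 8].

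**Lemma 7.** *A separable DM-TWC has $\mathcal C=\mathcal C_{\rm I}$.*

*Proof.* Let $Q_i$ be the sequence of the common values $\kappa_1(X_{1,l},Y_{1,l})=\kappa_2(X_{2,l},Y_{2,l})$ for $l<i$. Both terminals know $Q_i$. Given $Q_i$, the joint law of $(M_1,Y_1^{i-1})$ and $(M_2,Y_2^{i-1})$ factors by (2). Hence $X_{1,i}$ and $X_{2,i}$ are independent given $Q_i$. Moreover,
$$I(M_1;Y_2^n|M_2)\le\sum_iI(X_{1,i};Y_{2,i}|X_{2,i},Q_i),$$
and similarly in the other direction. Fano's inequality completes the proof. ∎

For the opposite direction, consider a *protocol* that has independent finite seeds $\Omega_1,\Omega_2$ and a fixed finite sequence of steps. Of these steps, $n\ge1$ are channel uses and the others are noiseless messages. Every input or message is a function of the sender's view $\Phi_j$, which consists of its seed and everything it has received. Let
$$\iota_1=\sum I(X_1;Y_2|\Phi_2),\qquad \iota_2=\sum I(X_2;Y_1|\Phi_1),$$
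where the sums run over the channel uses and each view is taken just before that use.

Under shared noise, the noiseless messages can be paid for with the information that they carry. This is Schalkwijk's bootstrapping idea [3]. As in [7, Proposition 1], which treats the binary multiplying channel, we make it rigorous through (1).

**Lemma 8.** *Suppose that the channel has shared noise. Let $R=(R_1,R_2)$ be the inner-bound rate pair of a product distribution, with $R_1,R_2>0$. For every protocol there is a $\tau\ge0$ such that $(\iota+\tau R)/(n+\tau)\in\mathcal C$.*

*Proof.* Let $\eta_j$ be the sum, over the noiseless messages of terminal $j$, of their entropies given the receiver's view. By induction on the steps, shared noise makes $\Phi_1$ a function of $(\Omega_1,\Phi_2)$. Given $(\Omega_1,\Phi_2)$, the next message of terminal 1 is therefore determined, and the next output $Y_2$ has conditional entropy $H(Y_2|X_1,X_2)$. By the chain rule, the final view satisfies
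$$I(\Omega_1;\Phi_2)=\iota_1+\eta_1 .$$
Likewise, $I(\Omega_2;\Phi_1)=\iota_2+\eta_2$.

Run $k$ independent copies of the protocol in parallel. Consider a noiseless step of terminal $j$ with conditional entropy $\eta$, and replace its $k$ messages by a Slepian–Wolf index [23] of $k\eta+o(k)$ nats. Send the index in $k\eta/R_j+o(k)$ channel uses with Shannon's random code at rates $R-o(1)$. During these uses, let the other terminal send fresh uniform data, which we add to its seed.

The error probability of the random code, averaged over the ensemble, is the same for all message pairs. The codes can therefore be fixed so that all steps succeed with probability tending to one.

Put $\tau=\eta_1/R_1+\eta_2/R_2$. The resulting scheme uses only the channel, and it does so $k(n+\tau)+o(k)$ times. With probability tending to one, terminal 2 recovers its $k$ final views and $kR_1\eta_2/R_2-o(k)$ nats of fresh data. By Fano's inequality, its information about the seed of terminal 1 is at least
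$$k\big(\iota_1+\eta_1+R_1\eta_2/R_2\big)-o(k)=k(\iota_1+\tau R_1)-o(k).$$
The same holds in the other direction. Apply (1) and let $k\to\infty$. ∎

**Theorem 3.** *Consider a DM-TWC with shared noise and arbitrary finite alphabets, and a slope $t$ at which some $t$-optimal pair has full support. Then $h(t)=h_{\rm I}(t)$ if and only if the channel is separable or $h_{\rm I}(t)=h_{\rm O}(t)$. Apart from finitely many $t$, the last equality holds if and only if the pair is balanced.*

*Proof.* The last sentence follows from Theorem 1, and the "if" part from Lemma 7 and $h_{\rm I}\le h\le h_{\rm O}$.

Suppose that the channel is not separable and that $h_{\rm I}(t)<h_{\rm O}(t)$. The strict inequality implies $I_1^*,I_2^*>0$. Hence the rate pair $R$ of the $t$-optimal pair $(p,q)$ of full support has positive coordinates. Also, under $p\times q$ the source pair $\big((X_1,Y_1),(X_2,Y_2)\big)$ is nontrivial, since otherwise dividing (2) by $p(x_1)q(x_2)$ would show that the channel is separable.

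Let $P^*$ attain $h_{\rm O}(t)$, and apply Proposition 3 to this source with target $P^*$. Suppose that the resulting protocol needs $n-1$ samples. Generate them by using the channel $n-1$ times with fresh inputs drawn from $p\times q$. Each of these uses contributes exactly $h_{\rm I}(t)$ to $t\iota_1+\iota_2$.

Next run the sampling protocol with noiseless messages, and use its outputs as the inputs of one more channel use. For this use,
$$I(X_1;Y_2|\Phi_2)=I(X_1;Y_2|X_2)-I(\Phi_2;Y_2|X_2)\ge I(X_1;Y_2|X_2)-\epsilon,$$
because $I(\Phi_2;Y_2|X_2)\le I(\Phi_2;X_1|X_2)\le\epsilon$. The other direction is analogous. By continuity of $F_t$, this use contributes more than $h_{\rm I}(t)$ once $\epsilon$ is small enough.

Fix such an $\epsilon$. Then $t\iota_1+\iota_2>nh_{\rm I}(t)$, while $tR_1+R_2=h_{\rm I}(t)$. Lemma 8 gives $h(t)>h_{\rm I}(t)$. ∎

**Theorem 4.** *For a DM-TWC with binary inputs, shared noise, and $I_1^*,I_2^*>0$, exactly one of the following holds.*

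1. *The channel is symmetric, and $\mathcal C_{\rm I}=\mathcal C=\mathcal C_{\rm O}$.*
2. *It is separable but not symmetric, and $\mathcal C_{\rm I}=\mathcal C\subsetneq\mathcal C_{\rm O}$.*
3. *It is neither, and $\mathcal C_{\rm I}\subsetneq\mathcal C\subsetneq\mathcal C_{\rm O}$.*

*In the third case, $h_{\rm I}(t)<h(t)<h_{\rm O}(t)$ for all but finitely many $t\in\mathcal U$.*

*Proof.* The first case is Proposition 1. The second follows from Lemma 7 and Theorem 2. In the third, Theorem 2 gives $h_{\rm I}(t)\le h(t)<h_{\rm O}(t)$ for all but finitely many $t\in\mathcal U$. At these slopes, Lemma 4 and Theorem 3 make the first inequality strict. ∎

**Example 3.** A binary-input channel with a common output $Y$ is separable exactly when, for every $y$, the $2\times2$ matrix $[P_{Y|X_1,X_2}(y|\cdot,\cdot)]$ is singular or has at most two nonzero entries. All three cases of Theorem 4 occur among such channels. Let $Z$ be a noise bit with mean $\delta\in[0,\frac12)$.

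- The channel $Y=X_1\oplus X_2\oplus Z$ is in the first case.
- Let $Y=(X_1,\tilde X_2)$, where $\tilde X_2$ is obtained from $X_2$ by a Z-channel with crossover probability $\frac12$ if $X_1=0$, and by its mirror image if $X_1=1$. This channel is separable, while $V_0$ and $V_1$ have no common maximizer. It is in the second case.
- The noisy multiplying channel $Y=X_1X_2\oplus Z$ is in the third case for every such $\delta$. Indeed, $f_0=g_0=0$ while $f_1,g_1\ne0$, so it is not symmetric. Its matrix for $y=0$ has at least three nonzero entries and determinant $(1-\delta)(2\delta-1)\ne0$, so it is not separable.

## VI. Conclusions

Coincidence of Shannon's bounds was characterized for all finite alphabets in terms of balanced inputs. For binary inputs and positive capacity in both directions, the known symmetry properties were shown to be necessary for the outer bound to be tight. Under shared noise, separability is the only other way for adaptation to be useless on such channels.

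Two problems remain open here. One is to make the finite list of types in Theorem 1 explicit for larger alphabets, which would identify further solvable channels like those of Examples 1 and 2. The other is to find an exact criterion for $\mathcal C=\mathcal C_{\rm I}$ when the noise is not shared.

## References

[1] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.

[2] G. Dueck, "The capacity region of the two-way channel can exceed the inner bound," *Inf. Control*, vol. 40, 1979.

[3] J. P. M. Schalkwijk, "On an extension of an achievable rate region for the binary multiplying channel," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[5] Z. Zhang, T. Berger, and J. P. M. Schalkwijk, "New outer bounds to capacity regions of two-way channels," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

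[6] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[7] A. Gonzalez-Garrido, "New bounds on the equal-rate capacity of the binary multiplying channel," arXiv:2612.48512.

[8] A. Chaaban, L. R. Varshney, and M.-S. Alouini, "The capacity of injective semi-deterministic two-way channels," in *Proc. IEEE ISIT*, 2017.

[9] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Capacity of two-way channels with symmetry properties," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1807.03422.

[10] J.-J. Weng, F. Alajaji, and T. Linder, "A simple capacity outer bound for two-way channels and capacity approximation results," arXiv preprint, Apr. 2020.

[11] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[12] B. Zilber, "Exponential sums equations and the Schanuel conjecture," *J. London Math. Soc.*, vol. 65, 2002.

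[13] J. Kirby, "The theory of the exponential differential equations of semiabelian varieties," *Selecta Math.*, vol. 15, 2009.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[15] J. Kilian, "More general completeness theorems for secure two-party computation," in *Proc. ACM STOC*, 2000.

[16] A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] H. Maji, M. Prabhakaran, and M. Rosulek, "A unified characterization of completeness and triviality for secure function evaluation," in *Proc. INDOCRYPT*, 2012.

[18] Y. Wang, P. Ishwar, and S. Rane, "An elementary completeness proof for secure two-party computation primitives," arXiv:1402.4360.

[19] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.

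[20] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[21] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE ISIT*, 1991.

[22] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[23] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
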